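\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\lambda}

\title{\textbf{Pointwise Consistency of Localized SVMs:\\ How Much Localization Is Needed}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
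Localized support vector machines (SVMs) are known to inherit $L_p$- and risk consistency from global SVMs. Neither property says that the prediction at a given input converges. We prove that localization can create this property. On sufficiently small nested regions, localized SVMs converge almost surely at almost every input at which the Bayes prediction is unique. This holds for all convex losses that are Lipschitz continuous or distance-based of growth type $p$, and for all distributions with the corresponding moment. For Gaussian kernels on dyadic cubes in dimension at least two, we find the exact threshold for all these distance-based losses and for the hinge loss. Under mild conditions on the hyperparameters, universal pointwise consistency holds if and only if the ratio of side length to bandwidth is at most some positive power of the regularization parameter. The main tool is a nonlinear maximal inequality of Doob's type, which is derived from a streaming algorithm of computational geometry.

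\vspace*{1ex}\noindent\textbf{Keywords:} localized learning, pointwise consistency, support vector machines, maximal inequality, coresets
\end{abstract}

\section{Introduction}

A localized support vector machine (SVM) cuts the input space into regions and trains one kernel-based regularized risk minimizer per region. This saves computing time, and much of the theory shows that nothing is lost in return, cf.\ Meister and Steinwart (2016) and Dumpert and Christmann (2018). In particular, K\"ohler (2024) proved $L_p$- and risk consistency for convex distance-based losses and for regions that change with the sample size. He also argued, by analogy with the Gibbs phenomenon, that localization should improve predictions, since a global SVM may oscillate in one place because of the data in another. Consistency in an integrated sense cannot express this advantage, because both methods have it.

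We therefore ask whether the prediction at an individual input converges, for almost every input and whatever the distribution. We obtain two results.

First, localized SVMs on nested regions have this property, even almost surely, as soon as the regions are small enough for the local SVMs to be close to a fixed finite-dimensional space, such as the polynomials of some fixed but arbitrarily high degree (Theorem~\ref{thm:pos}). The loss need not be smooth or strictly convex, and nothing is assumed about the input distribution or the regularity of the Bayes function.

Secondly, this amount of localization is necessary for Gaussian kernels in dimension $d\ge2$. With side length $r_n$, bandwidth $\gamma_n$ and regularization parameter $\lb_n$, universal pointwise consistency is equivalent to
\[
r_n\le\gamma_n\lb_n^{\eps}\qquad\text{for some $\eps>0$ and all large $n$}
\]
(Theorem~\ref{thm:iff}). The threshold is the same for every loss considered by K\"ohler (2024) and for the hinge loss. For a fixed bandwidth and polynomially decreasing $\lb_n$, an arbitrarily small power of $n$ is a sufficient number of regions, whereas $n^{o(1)}$ regions are too few. Pointwise consistency is thus gained by localizing, and not inherited.

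Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:loc} reviews earlier work and introduces our conditions. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Their proofs are in the appendices.

\section{Prerequisites}\label{sec:pre}

We observe independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ with distribution $\P$ on $\X\times\Y$. The marginal distribution of $X$ is $\P^X$. For a loss $L$, the risk of a function $f$ is $\risk_{L,\P}(f):=\E L(Y,f(X))$, and $\risk^*_{L,\P}$ is its infimum over all measurable $f$. The following assumption is always in force.

\begin{ass}\label{ass:gen}
The set $\X$ is a Borel subset of a Polish space and $\Y\subseteq\R$ is closed. The loss $L\colon\Y\times\R\to[0,\infty)$ is measurable, convex in its second argument, and either
\begin{enumerate}[label=(\alph*)]
\item distance-based of growth type $p\in[1,\infty)$, that is, $L(y,t)=\psi(y-t)$ with $\psi(0)=0$ and $c_1|r|^p-1\le\psi(r)\le c_2(|r|^p+1)$ for some $c_1,c_2>0$, or
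\item Lipschitz continuous in $t$, uniformly in $y$, in which case we put $p:=1$.
\end{enumerate}
The distribution satisfies $\risk_{L,\P}(0)<\infty$.
\end{ass}

In case (a), the last condition means $\E|Y|^p<\infty$. Case (b) includes the hinge loss $\max\{0,1-yt\}$ on $\Y=\{-1,1\}$. In both cases there is a $c>0$ with
\begin{equation}\label{eq:loss}
L(y,t)\le c\,(1+L(y,0)+|t|^p),\qquad |g|\le c\,(1+L(y,t))^{1-1/p}
\end{equation}
for all subgradients $g$ of $L(y,\cdot)$ at $t$. For the second inequality in case (a), bound the slope of $\psi$ at $r$ by difference quotients over intervals of length $1+|r|$.

The \emph{excess inner risk} is
\[
\exc(x,t):=\int L(y,t)\,\mathrm d\P(y\,|\,x)-\inf_{s\in\R}\int L(y,s)\,\mathrm d\P(y\,|\,x).
\]
For almost all $x$, it is finite and convex in $t$, and $\int\exc(x,f(x))\,\mathrm d\P^X(x)=\risk_{L,\P}(f)-\risk^*_{L,\P}$. Let $\X^*$ be the set of those $x$ for which $\exc(x,\cdot)$ has exactly one minimizer, and call this minimizer $f^*(x)$. The usual assumption of an almost surely unique Bayes function amounts to $\P^X(\X^*)=1$.

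\begin{defn}
Data-dependent functions $f_n$ are \emph{strongly (weakly) pointwise consistent} if, for $\P^X$-almost all $x\in\X^*$, we have $f_n(x)\to f^*(x)$ almost surely (in probability). The consistency is \emph{universal} if it holds for all $\P$ admitted by Assumption~\ref{ass:gen}.
\end{defn}

We write $H_\gamma$ for the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel $k_\gamma(x,x'):=\exp(-|x-x'|^2/\gamma^2)$ on $\R^d$. We use the following standard facts, cf.\ Steinwart and Christmann (2008, Corollary~4.36, Theorem~4.42, Proposition~4.46 and Theorem~4.63).
\begin{description}
\item[(G1)] All derivatives of order $s$ of $f\in H_\gamma$ are bounded by $c_{s,d}\,\gamma^{-s}\|f\|_{H_\gamma}$.
\item[(G2)] For a polynomial $q$ and $z\in\R^d$, the $H_\gamma$-norm of $q((\cdot-z)/\gamma)\,k_\gamma(z,\cdot)$ is at most the largest absolute coefficient of $q$ times a constant depending on $d$ and $\deg q$.
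\item[(G3)] If $\gamma'\le\gamma$, then $\|f\|^2_{H_{\gamma'}}\le(\gamma/\gamma')^d\|f\|^2_{H_\gamma}$. Moreover, $H_\gamma$ is dense in $L_p(\P^X)$.
\end{description}

\section{Localized Approach}\label{sec:loc}

We first describe the closest earlier results and then define the predictors.

\subsection{Overview of related results}

Universal pointwise consistency is classical for local averaging rules, see Devroye (1981), Algoet and Gy\"orfi (1999) and Gy\"orfi et al.\ (2002, Chapter~25). These rules average the outputs with non-negative weights, so differentiation theorems and martingale convergence apply to them. SVMs have no such representation.

For global least squares SVMs, uniform convergence is available under source and embedding conditions (e.g., Fischer and Steinwart, 2020). Ganti and Gray (2013) proved pointwise consistency of local linear SVMs for classification, assuming an input density and a smooth conditional probability. The consistency theorems for localized SVMs by Hable (2013), Dumpert and Christmann (2018) and K\"ohler (2024) concern integrated errors. These give almost everywhere convergence only along subsequences.

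Two special cases of our maximal inequality have predecessors. Ando and Amemiya (1965) proved almost everywhere convergence of best $L_p$-approximations along a filtration, which corresponds to fitting a constant on each region. For least squares fits from a fixed finite-dimensional space, a maximal inequality can be derived from the matrix-weighted Carleson embedding theorem of Culiuc and Treil (2019); see also Rahm et al.\ (2021) for the associated expansions. The proof of Culiuc and Treil uses that the solution of a linear system is a rational function of a parameter. This is specific to the quadratic loss. We use instead that the extent of a stream of points can be tracked with bounded memory, which is due to Chan (2006), building on Agarwal et al.\ (2004).

Our counterexamples draw on three known ideas. These are the use of the Hilbert matrix for divergent orthogonal series, which goes back to Menshov (1923), the polynomial behavior of smooth kernels on small clusters (Driscoll and Fornberg, 2002), and the interpolation lattices of Chung and Yao (1977).

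\subsection{Prerequisites regarding localized SVMs}

For $n\in\N$, let the regionalization $\A_n$ be a partition of $\X$ into $m_n<\infty$ non-empty measurable regions, and let $A_n(x)$ be the region containing $x$. Each $A\in\A_n$ has its own regularization parameter $\lb_{n,A}\in(0,1]$ and its own measurable kernel on $\X$, bounded by $1$, with separable RKHS $H_{n,A}$. We put
\[
\pen_{n,A}(f):=\lb_{n,A}\|f\|^2_{H_{n,A}},
\]
with the value $\infty$ outside $H_{n,A}$. Let $\P_A$ be $\P$ conditioned on $X\in A$, and let $\D_{n,A}$ be the empirical distribution of those $(X_i,Y_i)$, $i\le n$, with $X_i\in A$. The \emph{local SVMs} are
\[
f_{\P,n,A}:=\arg\min_f\ \risk_{L,\P_A}(f)+\pen_{n,A}(f),\qquad
f_{\D,n,A}:=\arg\min_f\ \risk_{L,\D_{n,A}}(f)+\pen_{n,A}(f).
\]
They are set to zero if $A$ has probability zero or contains no data, respectively. Restricting the kernel to $A$ would give the same values on $A$. The theoretical and the empirical \emph{localized SVM} are
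\[
f_{\P,n}(x):=f_{\P,n,A_n(x)}(x),\qquad f_{\D,n}(x):=f_{\D,n,A_n(x)}(x).
\]

Put $\lb_n:=\min_{A\in\A_n}\lb_{n,A}$ and $p^*:=\max\{2,p\}$. We use the following conditions.
\begin{description}
\item[(C1)] $\A_{n+1}$ refines $\A_n$, and $\pen_{n+1,A'}\le\pen_{n,A}$ whenever $A'\subseteq A$.
\item[(C2)] There is an RKHS $H^{(0)}$ of a bounded measurable kernel, dense in $L_p(\P^X)$, such that $\max_{A\in\A_n}\pen_{n,A}(f)\to0$ for all $f\in H^{(0)}$.
\item[(C3)] There are a finite-dimensional space $V$ of measurable functions on $\X$ and a constant $c_V$ such that, for all $n$, $A\in\A_n$ and $f\in H_{n,A}$, some $q\in V$ satisfies $\sup_A|f-q|\le c_V\pen_{n,A}(f)^{1/2}$.
\item[(C4)] There is an $\alpha>0$ with $n\lb_n^{p^*}/m_n\ge n^\alpha$ for all large $n$.
\end{description}
Thus regions are never merged and penalties never increase. Condition (C3) is the one that asks for small regions.

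\begin{exa}\label{exa:cond}
Let $\X\subseteq\R^d$, let the partitions be nested with diameters $O(r_n)$, and let $\lb_{n,A}=\lb_n$.
\begin{enumerate}[label=(\roman*)]
\item Let $H_{n,A}=H_{\gamma_n}$, where $\gamma_n$ is non-increasing and $\lb_n\gamma_n^{-d}\downarrow0$. Then (G3) gives (C1) and (C2). By (G1), a Taylor polynomial of degree $s-1$ approximates $f$ on a region up to $O((r_n/\gamma_n)^s)\|f\|_{H_{\gamma_n}}$. If $r_n\le\gamma_n\lb_n^\eps$ for large $n$, then (C3) follows by taking $s\ge1/(2\eps)$.
\item Let all regions use one RKHS that is dense in $L_p(\P^X)$ and continuously embedded in a H\"older space $C^s(\R^d)$, as for Mat\'ern kernels. In the same way, (C1)--(C3) hold if $\lb_n\downarrow0$ and $r_n^{2s}=O(\lb_n)$.
\end{enumerate}
\end{exa}

\section{Pointwise Consistency of Localized SVMs}\label{sec:main}

We begin with the general positive result.

\begin{thm}\label{thm:pos}
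If (C1)--(C4) hold, then $(f_{\D,n})_{n\in\N}$ is strongly pointwise consistent.
\end{thm}

\begin{exa}
For the least squares loss, $f_{\D,n}(x)\to\E[Y\,|\,X=x]$ almost surely at almost every $x$ whenever $\E Y^2<\infty$. For the pinball loss and $\E|Y|<\infty$, the conditional quantile is recovered at almost every $x$ at which it is unique. For the hinge loss, $f_{\D,n}(x)$ converges to the Bayes label at almost every $x$ with $\P(Y=1\,|\,x)\notin\{0,\frac12,1\}$. At such a point, the predicted label differs from the Bayes label only finitely often.
\end{exa}

\begin{rem}
No uniform bound on the moments of the $\P_A$ is needed. By conditioning, the regionalizations may be random if they are independent of the training data. Overlapping regions that form finitely many sequences of partitions as above are covered as well, with arbitrary weight functions, since pointwise convex combinations preserve convergence.
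\end{rem}

The core of Theorem~\ref{thm:pos} is an inequality that controls all later theoretical predictors by the present regularized excess risk
\[
\Delta_n:=\risk_{L,\P}(f_{\P,n})-\risk^*_{L,\P}+\sum_{A\in\A_n}\P^X(A)\pen_{n,A}(f_{\P,n,A}).
\]
For $\eps,\delta>0$, let $\X^*_{\eps,\delta}$ be the set of those $x\in\X^*$ for which both values $\exc(x,f^*(x)\pm\eps)$ are at least $\delta$. These sets increase to $\X^*$ as $\delta\downarrow0$.

\begin{thm}\label{thm:max}
If (C1) and (C3) hold, there is a constant $C$, depending only on $\dim V$ and $c_V$, such that for all $n_0\in\N$ and $\eps,\delta>0$
\[
\P^X\Big(x\in\X^*_{\eps,\delta}:\ \sup_{n\ge n_0}|f_{\P,n}(x)-f^*(x)|>C\eps\Big)\le C\,\Delta_{n_0}\Big(\frac1\delta+\frac1{\eps^2}\Big).
\]
\end{thm}

The idea of the proof is as follows. When a region is split, one may keep an old local SVM on some parts and switch to the new one on the others. No such strategy increases the regularized risk, so each one is accurate at most inputs. A streaming algorithm provides a bounded number of strategies that together control all past predictions at every input.

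We now show that (C3) cannot be dropped, and that Example~\ref{exa:cond}(i) is sharp.

\begin{ass}\label{ass:gauss}\leavevmode
\begin{itemize}
\item $\X=[0,1)^d$ with $d\ge2$, and $\A_n$ consists of the half-open dyadic cubes of side length $r_n\in\{1,\frac12,\frac14,\dots\}$.
\item Either $\Y=\R$ and $L$ is as in Assumption~\ref{ass:gen}(a), or $\Y=\{-1,1\}$ and $L$ is the hinge loss.
\item $H_{n,A}=H_{\gamma_n}$ and $\lb_{n,A}=\lb_n$, where $r_n$ and $\gamma_n$ are non-increasing, $\lb_n\gamma_n^{-d}\downarrow0$ and $\sup_n\lb_n/\lb_{n+1}<\infty$.
\end{itemize}
\end{ass}

\begin{thm}\label{thm:iff}
Under Assumption~\ref{ass:gauss} and (C4), the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $(f_{\D,n})_{n\in\N}$ is universally strongly pointwise consistent.
\item $(f_{\D,n})_{n\in\N}$ is universally weakly pointwise consistent.
\item There is an $\eps>0$ such that $r_n\le\gamma_n\lb_n^\eps$ for all large $n$.
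\end{enumerate}
\end{thm}

On the wrong side of the threshold, convergence can fail almost everywhere. This does not require (C4).

\begin{thm}\label{thm:neg}
Let Assumption~\ref{ass:gauss} hold and let condition (iii) of Theorem~\ref{thm:iff} fail. Then there is a distribution $\P$ with $\P^X(\X^*)=1$ and the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $L$ is distance-based, then $Y$ is a function of $X$ plus independent standard normal noise, and all moments of $Y$ are finite. For $\P^X$-almost every $x$, there is a non-random subsequence along which $|f_{\D,n}(x)|\to\infty$ almost surely.
\item If $L$ is the hinge loss, then $\P(Y=1\,|\,x)\in\{\frac25,\frac35\}$. For $\P^X$-almost every $x$, there is a non-random subsequence along which, almost surely, $f_{\D,n}(x)f^*(x)<0$ eventually.
\end{enumerate}
\end{thm}

\begin{exa}
Let $\lb_n=n^{-a}$, $\gamma_n=n^{-b}$ and $r_n=2^{-\lfloor c\log_2n\rfloor}$, where $b,c\ge0$, $a>bd$ and $p^*a+cd<1$. Then universal pointwise consistency holds if and only if $c>b$. The regions must shrink faster than the bandwidth, but any gain in the exponent is enough. The case $c=0$ is the global SVM, which for small $a$ is $L_p$- and risk consistent by K\"ohler (2024).
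\end{exa}

\section{Discussion}\label{sec:disc}

Sufficiently localized SVMs share the universal pointwise consistency of local averaging rules, although they are in general nonlinear in the outputs and may fit polynomials of high degree on each region. For Gaussian kernels, the required amount of localization is known exactly and does not depend on the loss. This gives a statistical reason for localizing that needs no smoothness model. It also shows that one should not let the bandwidth shrink as fast as the regions if pointwise guarantees are wanted.

The results have some limits. The constant in Theorem~\ref{thm:max} grows very quickly with $\dim V$, so it is not meant for numerical use. We make no claim at inputs without a unique Bayes prediction, which for the hinge loss includes those with noise-free labels. Hyperparameters chosen by validation are not covered. Finally, the counterexamples are supported on Cantor sets. We do not know whether such examples exist for $d=1$ or with an input density.

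\appendix

\section{Auxiliary Results}

Lemmas~\ref{lem:select} and~\ref{lem:emp} are used for the positive results. Lemmas~\ref{lem:real}--\ref{lem:menshov} are used for Theorem~\ref{thm:neg}.

The first lemma is a constant-factor version of the streaming result of Chan (2006). We give a proof along the lines of his doubling and projection argument, because we need the stored vectors to be members of the sequence. A maximum over the empty set is $0$.

\begin{lem}\label{lem:select}
For every integer $s\ge0$, there are a constant $C_s\ge1$ and a rule that assigns a set $S_n\subseteq\{1,\dots,n\}$ to each finite sequence $v_1,\dots,v_n\in\R^s$, such that
\[
|S_n|\le2^s-1,\qquad S_{n+1}\subseteq S_n\cup\{n+1\},\qquad
\max_{j\le n}|\ell(v_j)|\le C_s\max_{j\in S_n}|\ell(v_j)|
\]
for every continuation $v_{n+1}$ and every linear functional $\ell$.
\end{lem}

\begin{proof}
The case $s=0$ is trivial. Let $s\ge1$, $C:=C_{s-1}$ and $\Lambda:=12C$. We ignore zero vectors at the start of the sequence. The first non-zero vector is a \emph{record}. A later vector is a record if it is more than $\Lambda$ times as long as the preceding record. Denote the records by $z_1,z_2,\dots$

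We define linear surjections $\pi_k\colon\R^s\to\R^{s-1}$ with null space $\R z_k$, starting with an arbitrary such $\pi_1$. When $z_{k+1}$ arrives, let $W_k$ be a hyperplane whose normal makes angles of at most $\pi/4$ with the lines $\R z_k$ and $\R z_{k+1}$. Let $\pi_{k+1}$ agree with $\pi_k$ on $W_k$ and vanish at $z_{k+1}$.

We run two copies of the rule for $\R^{s-1}$. The first receives $\pi_{k+1}z_k$, as a substitute for $z_k$, when $z_{k+1}$ arrives. The second receives $\pi_kv_j$, as a substitute for $v_j$, at time $j$, where $z_k$ is the latest record at that time. Let $S_n$ consist of the indices of the latest record and of the vectors whose substitutes are selected by one of the copies. The first two assertions follow, since $z_k$ is still stored when it is passed to the first copy.

Let $z_m$ be the latest record at time $n$. Fix $\ell$, and put $\mu:=\max_{k\le m}|\ell(z_k)|$ and $\sigma:=\max_{j\in S_n}|\ell(v_j)|$. The functional $\ell-\ell(z_m)\langle\cdot,z_m\rangle/|z_m|^2$ vanishes at $z_m$, so it has the form $\tilde\ell\circ\pi_m$. We claim that
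\[
e_k:=\|\ell-\tilde\ell\circ\pi_k\|\le3\mu/|z_k|,\qquad k\le m.
\]
This is clear for $k=m$. For $k<m$, every unit vector can be written as $w+tz_k$ with $w\in W_k$, $|tz_k|\le2$ and $|w|\le3$. Hence $e_k\le3e_{k+1}+2\mu/|z_k|$, and the claim follows by backward induction because $\Lambda\ge9$.

Consequently, the value of $\tilde\ell$ at a substitute differs from the value of $\ell$ at the original by at most $3\mu/\Lambda$ in the first copy and at most $3\Lambda\mu$ in the second. The first copy yields
\[
|\ell(z_k)|\le C\sigma+3(C+1)\mu/\Lambda\le C\sigma+\mu/2,\qquad k<m.
\]
As $|\ell(z_m)|\le\sigma$, we get $\mu\le2C\sigma$. The second copy now yields $|\ell(v_j)|\le C\sigma+3(C+1)\Lambda\mu\le145\,C^3\sigma$ for all $j\le n$.
\end{proof}

\begin{lem}\label{lem:emp}
If the partitions are nested and (C4) holds, then, for $\P^X$-almost all $x$, we have $f_{\D,n}(x)-f_{\P,n}(x)\to0$ almost surely.
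\end{lem}

\begin{proof}
Write $A_n:=A_n(x)$ and $N_n:=n\P^X(A_n)$. By martingale convergence, almost all $x$ satisfy $\sup_n\risk_{L,\P_{A_n}}(0)<\infty$. For large $l$, there is a finest partition among the $\A_n$ with $m_n\le2^l$. Its regions of probability less than $2^{-l}l^{-2}$ have total probability at most $l^{-2}$. The Borel--Cantelli lemma therefore gives $\P^X(A_n)\ge c(x)/(m_n\log^2(2m_n))$ with $c(x)>0$ for almost all $x$. Fix an $x$ with both properties, and allow constants to depend on it. By (C4),
\begin{equation}\label{eq:N}
N_n\lb_n^{p^*}\ge n^{\alpha/2}\qquad\text{for large }n.
\end{equation}

Put $T_n:=N_n\log^3n$. We first show that, almost surely, for all large $n$,
\begin{equation}\label{eq:trunc}
L(Y_i,0)\le T_n\qquad\text{for all $i\le n$ with $X_i\in A_n$.}
\end{equation}
Group the indices $n$ into blocks on which $j:=\lfloor\log_2n\rfloor$ and $\lfloor-\log_2\P^X(A_n)\rfloor$ are constant. By \eqref{eq:N}, each large $j$ has at most $j+1$ blocks. Suppose that \eqref{eq:trunc} fails in a block with first index $n'$. Then some $i\le2n'$ satisfies $X_i\in A_{n'}$ and $L(Y_i,0)>T_{n'}/2$. By Markov's inequality, this has probability $O(N_{n'}/T_{n'})=O(j^{-3})$, which is summable over all blocks. This proves \eqref{eq:trunc}. By Chernoff's bound, the number $d_n$ of observations in $A_n$ is almost surely at least $N_n/2$ for large $n$.

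Let $\Phi$ be the canonical feature map of $H_{n,A_n}$. By Steinwart and Christmann (2008, Theorem~5.9), there is a non-random measurable choice $h(x',y)$ of subgradients of $L(y,\cdot)$ at $f_{\P,n,A_n}(x')$ such that
\begin{equation}\label{eq:stab}
\|f_{\D,n,A_n}-f_{\P,n,A_n}\|\le\lb_n^{-1}\big\|\E_{\D_{n,A_n}}h\Phi-\E_{\P_{A_n}}h\Phi\big\|.
\end{equation}
Put $W:=1+L(Y,f_{\P,n,A_n}(X))$. Comparison with the zero function gives $\E_{\P_{A_n}}W=O(1)$ and $\|f_{\P,n,A_n}\|_\infty=O(\lb_n^{-1/2})$. By \eqref{eq:loss} and \eqref{eq:N}, we have $|h|\le cW^{1-1/p}$, and $W=O(T_n)$ on $\{L(Y,0)\le T_n\}$. Let $\tilde h$ equal $h$ on this event and $0$ elsewhere. Then
\[
\|\tilde h\|_\infty=O(T_n^{1-1/p}),\qquad \E_{\P_{A_n}}\tilde h^2=O(T_n^{1-2/p^*}),\qquad \E_{\P_{A_n}}|h-\tilde h|=O(T_n^{-1/p}),
\]
where the last bound uses H\"older's and Markov's inequalities.

We apply Bernstein's inequality in Hilbert spaces (Steinwart and Christmann, 2008, Theorem~6.14). For $s\ge1$, the mean of $d_n$ independent centered variables with norms at most $B$ and second moments at most $\sigma^2$ has norm $O(\sigma\sqrt{s/d_n}+Bs/d_n)$ with probability at least $1-e^{-s}$. We use this for the centered $\tilde h\Phi$, conditionally on $d_n$, with $s=2\log n$. Together with \eqref{eq:trunc} and the Borel--Cantelli lemma, it shows that the right side of \eqref{eq:stab} is almost surely $O(\lb_n^{-1}N_n^{-1/p^*}\log^4n)$. This tends to $0$ by \eqref{eq:N}, and the kernels are bounded by $1$.
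\end{proof}

The counterexamples are assembled from finite problems. A \emph{design} consists of integers $1\le M<I$, distinct nodes $t_1,\dots,t_I\in\R$, non-zero factors $w_1,\dots,w_I\in\R$, and positive masses $\mu_1,\dots,\mu_I$ with sum $1$. For $1\le j\le M$, let
\[
U_j:=\big\{(w_iq(t_i))_{i\le I}:\ q\text{ polynomial},\ \deg q<M,\ q(t_l)=0\text{ for }j<l\le M\big\}.
\]
The set $\Omega$ of \emph{sites} of the design consists of the pairs $i^+,i^-$, $i\le I$, and of $M(M+1)/2$ auxiliary sites. Each site $i^\pm$ has probability $\mu_i/4$, and the auxiliary sites share the remaining $1/2$ equally. Put
\[
\bar U_j:=\big\{v\in\R^\Omega:\ (v(i^+)-v(i^-))_{i\le I}\in U_j\big\}.
\]
The next lemma places the sites so that the Gaussian penalty acts, at successive sample sizes, like the constraints $v\in\bar U_1,\dots,v\in\bar U_M$.

\begin{lem}\label{lem:real}
Let the assumptions of Theorem~\ref{thm:neg} hold. Fix a design and a finite set $\mathcal Z\subseteq\X$ of points with dyadic coordinates. For all $N$ in an infinite subset of $\N$, there are distinct dyadic points $\xi_a\in\R^d$, $a\in\Omega$, and integers $n_1,\dots,n_M\le N$ such that, for each $z\in\mathcal Z$, all $z+\xi_a$ lie in the interior of one region of $\A_N$. As $N\to\infty$, we have $\xi_a\to0$ and $n_j\to\infty$, and the following holds for every $j\le M$ with $n:=n_j$.
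\begin{enumerate}[label=(\roman*)]
\item Let $z\in\mathcal Z$. If functions $f=f_N$ satisfy $\lb_n\|f\|^2_{H_{\gamma_n}}=O(1)$ and the vectors $(f(z+\xi_a))_{a\in\Omega}$ are bounded, then the distance of these vectors from $\bar U_j$ tends to $0$.
\item Given $v_z\in\bar U_j$, $z\in\mathcal Z$, there are functions $f=f_N$ with $\lb_n\|f\|^2_{H_{\gamma_n}}\to0$ and $f(z+\xi_a)\to v_z(a)$ for all $z$ and $a$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Scales.} Since condition (iii) fails, we can find infinitely many $N$ and numbers $\tau=\tau_N\to0$ with $r_N\ge\gamma_N\tau$ and
\begin{equation}\label{eq:tau}
\lb_N\tau^{-c}\to0\qquad\text{for every }c>0.
\end{equation}
Put $b_n:=\lb_n^{-1/2}\gamma_n^{-M-1}$. By Assumption~\ref{ass:gauss}, $b_n\uparrow\infty$ and $b_{n+1}/b_n$ is bounded. Let $\rho_l:=\gamma_N\tau^{2l}$ and $\rho:=\rho_{M+1}$, and define $h$ by $h\rho^{M-1}\rho_Mb_N=1/\tau$. Let $n_j$ be the first $n$ with $b_n\ge\tau^{2(M-j)}b_N$. Then $n_j\to\infty$ by \eqref{eq:tau}, and for $n=n_j$
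\begin{equation}\label{eq:switch}
h\rho^{M-1}\rho_l\,b_n\asymp\tau^{2(l-j)-1}\to
\begin{cases}\infty,&l\le j,\\0,&j<l\le M+1.\end{cases}
\end{equation}
Moreover, $\lb_N\le\lb_n\le\tau^{-4M}\lb_N$ and $\gamma_N\le\gamma_n\le\tau^{-2}\gamma_N$. Since $h$ equals $\gamma_N\lb_N^{1/2}$ times a fixed power of $\tau$, \eqref{eq:tau} gives, for every $c>0$,
\begin{equation}\label{eq:h}
\tau^{-c}h/\gamma_N\to0,\qquad h/\rho\to0,\qquad h^2\lb_n^{-1/2}\gamma_n^{-2}\to0.
\end{equation}

\emph{Points.} We use coordinates centered at $o_z:=z+\gamma_N\tau^{3/2}(1,\dots,1)$ and work in the plane of the first two coordinates. Fix $\beta_1,\dots,\beta_M$ such that, among the lines $\Gamma_l:=\{x_1=\rho t_l+\beta_lx_2\}$, no two are parallel and no three meet. Place $i^\pm$ at $(\rho t_i,\pm hw_i/2)$. Place the auxiliary sites at the pairwise intersections of the lines and, for each $l\le M$, at the point of $\Gamma_l$ with $x_2=\rho_l$.

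All these points are within $O(\gamma_N\tau^2)$ of $o_z$. For large $N$, they are therefore in $z+(0,\gamma_N\tau)^d$, and this cube lies in a single region because $z$ is dyadic and $\gamma_N\tau\le r_N$. By (G1), moving the points by at most $\gamma_N\lb_N$ affects neither (i) nor (ii). Hence they can be made dyadic afterwards.

\emph{Proof of (i).} Put $u(t):=h\,\partial_2f(\rho t,0)$. By (G1) and \eqref{eq:h},
\[
f(\rho t_i,\pm hw_i/2)=f(\rho t_i,0)\pm w_iu(t_i)/2+o(1).
\]
Thus $f$ is also bounded at the midpoints $(\rho t_i,0)$. Its derivatives of order $M+1$ are $O(b_n)$.

If a polynomial interpolates a smooth function $F$ at $s_0,\dots,s_M$, then the two derivatives at $s_0$ differ by at most $\|F^{(M+1)}\|_\infty\prod_{k\ge1}|s_k-s_0|$. We apply this twice at the point $(\rho t_l,0)$, $l\le M$. The first time we use $M+1$ of the midpoints. The second time we use this point and the $M$ auxiliary points on $\Gamma_l$. Both times, Lagrange's formula shows that the derivative of the polynomial is $O(1/\rho)$. Hence, at $(\rho t_l,0)$,
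\[
\partial_1f=O(1/\rho+\rho^Mb_n),\qquad(\beta_l\partial_1+\partial_2)f=O(1/\rho+\rho^{M-1}\rho_lb_n).
\]
By \eqref{eq:switch} and \eqref{eq:h}, $u(t_l)\to0$ for $j<l\le M$. Also $\|u^{(M)}\|_\infty=O(h\rho^Mb_n)\to0$. So at every $t_i$, the function $u$ differs by $o(1)$ from its interpolation polynomial at $t_1,\dots,t_M$. This proves (i).

\emph{Proof of (ii).} For $l\le j$, consider
\[
Q_l(x):=\frac{x_2}{h}\Big(1-\frac{x_2}{\rho_l}\Big)\prod_{k\le M,\,k\ne l}\frac{x_1-\rho t_k-\beta_kx_2}{\rho(t_l-t_k)}.
\]
This polynomial vanishes at all auxiliary points. Its value at $i^\pm$ tends to $\pm w_iq_l(t_i)/2$, where $q_l$ is the $l$-th Lagrange polynomial for $t_1,\dots,t_M$. The vectors $(w_iq_l(t_i))_{i\le I}$, $l\le j$, span $U_j$. In the variable $x/\gamma_n$, the coefficients of $Q_l$ are $O(\gamma_n^{M+1}/(h\rho^{M-1}\rho_l))$, which is $o(\lb_n^{-1/2})$ by \eqref{eq:switch}.

The midpoints and the auxiliary points have mutual distances at least of order $\rho$. Using the products $\prod_{x''\ne x'}|x-x''|^2/|x'-x''|^2$, we can interpolate arbitrary fixed values at these points by a polynomial of fixed degree whose coefficients in $x/\gamma_n$ are $O(\tau^{-c})$ for some $c$. These coefficients are $o(\lb_n^{-1/2})$ by \eqref{eq:tau}. By \eqref{eq:h}, the polynomial changes by $o(1)$ between a midpoint and the corresponding pair.

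Adding both kinds of polynomials, we obtain a polynomial $Q^z$ of fixed degree, with coefficients $o(\lb_n^{-1/2})$, whose values on the cluster of $z$ tend to $v_z$. Let $\Pi^z(x):=\prod_{x'}|x-x'|^2/|o_z-x'|^2$, where $x'$ runs through the points of all other clusters. In the variable $(x-o_z)/\gamma_n$, its degree and coefficients are bounded. Both $\Pi^z$ and $k_{\gamma_n}(o_z,\cdot)$ tend to $1$ on the cluster of $z$. By (G2), $f:=\sum_zQ^z\,\Pi^z\,k_{\gamma_n}(o_z,\cdot)$ is as required.
\end{proof}

\begin{lem}\label{lem:glue}
Let the assumptions of Theorem~\ref{thm:neg} hold. For each $k\in\N$, fix a design with sites $\Omega_k$ and spaces $\bar U_{k,j}$. Let $\omega_k\in\Omega_k$ be independent random sites, and let $Y$ be a $\Y$-valued variable on the same probability space with $\E L(Y,0)<\infty$. Suppose that
\[
F_k(v):=\E L(Y,v(\omega_1,\dots,\omega_k)),\qquad v\in\R^{\Omega_1\times\dots\times\Omega_k},
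\]
is coercive. Suppose also that, for each $j$, it has a unique minimizer $v_{k,j}$ subject to $v(a_1,\dots,a_{k-1},\cdot)\in\bar U_{k,j}$ for all $a_1,\dots,a_{k-1}$.

Then there are a continuous injection $\iota\colon\prod_k\Omega_k\to\X$ and integers $n_{k,j}\ge k$ such that, for data distributed as $(\iota(\omega),Y)$, almost surely, for all large $k$,
\[
|f_{\D,n_{k,j}}(\iota(a))-v_{k,j}(a_1,\dots,a_k)|\le\tfrac12\qquad\text{for all $j$ and all }a\in\textstyle\prod_l\Omega_l.
\]
\end{lem}

\begin{proof}
Fix an i.i.d.\ sequence of copies of $(\omega,Y)$. Starting with $\iota_0:=0$, we construct injections $\iota_k$ on $\Omega_1\times\dots\times\Omega_k$ with dyadic values. Apply Lemma~\ref{lem:real} to the $k$-th design and the range of $\iota_{k-1}$. Put $\iota_k(a_1,\dots,a_k):=\iota_{k-1}(a_1,\dots,a_{k-1})+\xi_{a_k}$, where $N$ is still to be chosen.

Consider the localized SVM at time $n=n_j$, trained on the inputs $\iota_k(\omega_1,\dots,\omega_k)$, and let $\hat v$ be the array of its values on the range of $\iota_k$. Almost surely, the empirical versions $\hat F_n$ of $F_k$ converge to $F_k$ locally uniformly, by the law of large numbers and convexity. We compare the local SVM on each region with the function that Lemma~\ref{lem:real}(ii) provides for $v_{k,j}$. Summing with the empirical weights of the regions gives
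\[
\limsup_{N\to\infty}\hat F_n(\hat v)\le F_k(v_{k,j}).
\]
By coercivity and convexity, $\hat v$ is bounded. Each cluster has a fixed positive probability, so comparison with zero shows that the local penalties are bounded too. By Lemma~\ref{lem:real}(i), all limit points of $\hat v$ satisfy the constraint. Hence $\hat v\to v_{k,j}$ almost surely.

Choose $N$ so large that all $n_{k,j}:=n_j$ are at least $k$ and that, with probability at least $1-2^{-k}$, we have $\|\hat v-v_{k,j}\|_\infty\le\frac14$ for all $j$. If $k>1$, we also require $|\xi_a|\le2^{-k}\min_{l<k}\delta_l$ for the numbers $\delta_l$ chosen at the earlier levels.

For fixed $n$ and fixed outputs, a prediction depends continuously on the training inputs and the test input as long as none of them changes its region. Indeed, the objective is strongly convex, and it varies continuously, uniformly on bounded subsets of $H_{\gamma_n}$. The values of $\iota_k$ are interior points of their regions. So there is a $\delta_k>0$ such that moving all inputs by at most $\delta_k$ keeps them in their regions and, with probability at least $1-2^{-k}$, changes all predictions under consideration by at most $\frac14$. We take $\delta_k$ smaller than a third of the minimal distance between the values of $\iota_k$.

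The uniform limit $\iota:=\lim_k\iota_k$ satisfies $|\iota-\iota_k|\le\delta_k$ for all $k$. It is therefore continuous and injective, and the Borel--Cantelli lemma completes the proof.
\end{proof}

The last lemma is a nonlinear version of Menshov's example. It produces large predictions on a set whose mass is much greater than the mean square of the targets.

\begin{lem}\label{lem:menshov}
Let $K,B\ge1$ and $\eta>0$. There are a design, a vector $y\in[-1,1]^I$ and a non-empty set $\mathcal J\subseteq\{1,\dots,I\}$ with
\[
\sum_{i\le I}\mu_iy_i^2\le\eta\sum_{i\in\mathcal J}\mu_i
\]
and the following property. Let $\chi\in C^3(\R)$ be even and strictly convex, with $\chi(0)=0$, and with $1/B\le\chi''\le B$ and $|\chi'''|\le B$ on $[-K-2,K+2]$. Then, for each $i\in\mathcal J$, there is a $j$ such that the minimizer of $\sum_{i'}\mu_{i'}\chi(u_{i'}-y_{i'})$ over $u\in U_j$ satisfies $u_i\ge K$.
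\end{lem}

\begin{proof}
\emph{The design.} We choose, in this order, a large integer $\nu$, a large integer $\Lambda>4\nu$ and a small $w>0$. Put $\ell:=\log\nu$ and $\delta:=\ell^{-7/4}$. The first $M$ nodes are the numbers $l-\frac12$, $-\Lambda<l\le\nu$, in increasing order. The other nodes are the integers $i$ with $|i|\le2\nu$, and $\mathcal J$ consists of those with $|i|\le\nu$. From now on we label the nodes by $l$ and $i$.

A polynomial $q$ of degree less than $M$ corresponds to the coefficients $a_l$ in the partial fraction expansion
\[
\frac{q(t)}{\prod_l(t-l+\frac12)}=\sum_l\frac{a_l}{t-l+\frac12},
\]
and $a_l$ is a fixed non-zero multiple of $q(l-\frac12)$. We can therefore choose the factors of the design so that the coordinates belonging to $q$ are
\[
wa_l\quad\text{at the node }l-\tfrac12,\qquad u_i:=\sum_l\frac{a_l}{i-l+\frac12}\quad\text{at the node }i.
\]
Let $a^*_l:=(K+1)/\ell$ for $l>-4\nu$ and $a_l^*:=0$ otherwise. The targets $y$ at the two kinds of nodes are $wa^*_l$ and $0$, and the masses are proportional to $w^{-2}$ and $\delta$. The ratio of the two sums in the assertion is then $\|a^*\|_2^2/((2\nu+1)\delta)=O(\ell^{-1/4})$. Here and below, constants depend only on $K$ and $B$.

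Fix $j$ with $|j|\le\nu$. It remains to show that the minimizer of
\begin{equation}\label{eq:obj}
\sum_lw^{-2}\chi\big(w(a_l-a_l^*)\big)+\delta\sum_i\chi(u_i)\qquad\text{subject to $a_l=0$ for $l>j$}
\end{equation}
has $u_j\ge K$. We replace $\chi$ outside $[-K-2,K+2]$ by its tangents, so that $\chi'$ becomes bounded and Lipschitz continuous. We will see that, at a minimizer of the modified problem, all arguments of $\chi$ lie inside this interval. By convexity, it then also solves the original problem.

\emph{The optimality condition.} Comparison with $a=0$ gives $|a_l-a_l^*|\le B\|a^*\|_2$ for small $w$. With $g_i:=\chi'(u_i)/\chi''(0)=O(1)$, the first-order condition for $l\le j$ thus reads
\[
a_l=a_l^*-\delta\sum_i\frac{g_i}{i-l+\frac12}+e_l,
\]
where $e_l\to0$ as $w\to0$, uniformly in $\chi$.

Put $\vartheta(i):=\sum_{k=0}^{|i|-1}(k+\frac12)^{-1}$. Then $\vartheta(i+1)-\vartheta(i)=(i+\frac12)^{-1}$ for all $i\in\mathbb Z$, and $\vartheta(i)=\log(1+|i|)+O(1)$. Telescoping gives
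\[
\sum_{l\le j}\frac{a^*_l}{i-l+\frac12}=\frac{K+1}{\ell}\big(\vartheta(i+4\nu)-\vartheta(i-j)\big),
\]
\[
\sum_{l=-\infty}^{j}\frac1{(i-l+\frac12)(i'-l+\frac12)}=\frac{\vartheta(i-j)-\vartheta(i'-j)}{i-i'},\qquad i\ne i'.
\]
For $i=i'$, the last sum is at most $\pi^2$. Shift the labels so that $j=0$. The index $i$ then ranges over an interval that contains $[-\nu,\nu]$ and is contained in $[-3\nu,3\nu]$. If $\Lambda$ is large and $w$ is small, depending only on $\nu$, $K$ and $B$, we obtain
\begin{equation}\label{eq:fix}
u_i=(K+1)\big(1-\vartheta(i)/\ell\big)-\delta\,(Gg)_i+O(1/\ell),
\end{equation}
where $G_{ii'}:=(\vartheta(i)-\vartheta(i'))/(i-i')$ and $G_{ii}:=0$.

\emph{The nonlinear term.} Write $g=g^{\rm e}+g^{\rm o}+g^{\rm r}$, where $g^{\rm e}$ and $g^{\rm o}$ are the even and odd parts of the restriction of $g$ to $[-\nu,\nu]$. All bounds below are in the maximum norm.
\begin{itemize}
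\item We have $|G_{ii'}|=O(\ell/|i-i'|)$, so $Gg^{\rm o}=O(\ell^2\|g^{\rm o}\|_\infty)$. Since $G_{-i,-i'}=-G_{ii'}$, the vector $Gg^{\rm o}$ is even on $[-\nu,\nu]$.
\item For $|i'|>\nu$, we have $G_{ii'}=O(\ell/\nu)$. This follows from the preceding bound if $|i|\le\nu/2$, and from the increments of $\vartheta$ otherwise. Hence $Gg^{\rm r}=O(\ell)$.
\item For $i,i'\ge1$, we have $|\vartheta(i)-\vartheta(i')|\le|\log(i/i')|\le|i-i'|/\sqrt{ii'}$. Therefore, for every $i$,
\[
\sum_{i'\ge1}|G_{ii'}+G_{i,-i'}|\le\sum_{i'\ge1}\frac{2\sqrt{|i|}}{\sqrt{i'}\,(|i|+i')}\le2\pi.
\]
As $|G_{i0}|\le2$, it follows that $Gg^{\rm e}=O(1)$.
\end{itemize}
Taking odd parts in \eqref{eq:fix} removes both the leading term and $Gg^{\rm o}$. It leaves $u_i-u_{-i}=O(\delta\ell+1/\ell)=O(\delta\ell)$ for $|i|\le\nu$. Since $\chi'$ is Lipschitz continuous, $g^{\rm o}=O(\delta\ell)$. Consequently,
\[
\delta\,Gg=O(\delta\ell+\delta^2\ell^3)=O(\ell^{-1/2}).
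\]
For large $\nu$, \eqref{eq:fix} now shows that $|u_i|<K+2$ for all $i$ and that $u_0\ge K$. The other arguments of $\chi$ in \eqref{eq:obj} tend to $0$ with $w$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We disregard the countably many regions of probability zero. For $A\in\A_n$, the function $f_{\P,n,A}$ minimizes
\[
J_{n,A}(f):=\int_A\exc(x,f(x))\,\mathrm d\P^X(x)+\P^X(A)\pen_{n,A}(f).
\]
By (C1), every $f\in H_{n,A}$ satisfies
\begin{equation}\label{eq:super}
\sum_{A'\in\A_{n+1},\,A'\subseteq A}J_{n+1,A'}(f)\le J_{n,A}(f).
\end{equation}
Define $\Psi_n:=J_{n,A}(f_{\P,n,A})/\P^X(A)$ on $A\in\A_n$. By \eqref{eq:super}, $(\Psi_n)$ is a non-negative supermartingale under $\P^X$, and $\Psi_n$ has mean $\Delta_n$. Hence
\begin{equation}\label{eq:psi}
\P^X\Big(\sup_{n\ge n_0}\Psi_n>\eps^2\Big)\le\Delta_{n_0}/\eps^2.
\end{equation}
By (C3), we can choose $q_{n,A}\in V$ with
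\begin{equation}\label{eq:q}
|f_{\P,n}-q_{n,A}|\le c_V\Psi_n^{1/2}\qquad\text{on }A.
\end{equation}

Let $s:=\dim V+1$ and $K:=2^s$. Apply Lemma~\ref{lem:select} in $V\times\R$ to the vectors $(q_{j,A_j(x)},1)$, $j=n_0,\dots,n$, and denote the selected set by $S_n(x)$. As the partitions are nested, it depends only on $A=A_n(x)$. We attach to $A$ a list of $K$ functions. It contains $f_{\P,j,A_j(x)}$ for each $j\in S_n(x)$ and is filled up with copies of $f_{\P,n,A}$. Let $T_n$ be the sum of $J_{n,A}(f)$ over all $A\in\A_n$ and all entries $f$ of the list of $A$.

Let $A'\in\A_{n+1}$ be contained in $A\in\A_n$. Because $S_{n+1}\subseteq S_n\cup\{n+1\}$, the list of $A'$ arises from that of $A$ by replacing some entries with the minimizer of $J_{n+1,A'}$. Together with \eqref{eq:super}, this gives $T_{n+1}\le T_n$. Since $T_{n_0}=K\Delta_{n_0}$, we conclude that
\begin{equation}\label{eq:list}
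\int\sum_{j\in S_n(x)}\exc(x,f_{\P,j}(x))\,\mathrm d\P^X(x)\le K\Delta_{n_0},\qquad n\ge n_0.
\end{equation}

Fix $n\ge n_0$. By \eqref{eq:psi}, \eqref{eq:list} and Markov's inequality, outside a set of probability at most $\Delta_{n_0}(K/\delta+1/\eps^2)$, the integrand in \eqref{eq:list} is less than $\delta$ and $\sup_{j\ge n_0}\Psi_j\le\eps^2$. Let $x\in\X^*_{\eps,\delta}$ lie outside this set. Convexity of $\exc(x,\cdot)$ gives $|f_{\P,j}(x)-f^*(x)|\le\eps$ for all $j\in S_n(x)$. We apply Lemma~\ref{lem:select} to the functional $(q,t)\mapsto q(x)-tf^*(x)$ and use \eqref{eq:q} twice. This yields
\[
\max_{n_0\le j\le n}|f_{\P,j}(x)-f^*(x)|\le\big(C_s(1+c_V)+c_V\big)\eps.
\]
No constant depends on $n$, so the assertion follows by letting $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
For $f\in H^{(0)}$, the minimizing property of the local SVMs gives
\[
\Delta_n\le\risk_{L,\P}(f)-\risk^*_{L,\P}+\max_{A\in\A_n}\pen_{n,A}(f).
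\]
By \eqref{eq:loss} and denseness, the infimum of the risk over $H^{(0)}$ is $\risk^*_{L,\P}$ (Steinwart and Christmann, 2008, Theorem~5.31). So (C2) implies $\Delta_n\to0$. By Theorem~\ref{thm:max}, $\limsup_n|f_{\P,n}-f^*|\le C\eps$ almost everywhere on $\X^*_{\eps,\delta}$. Letting first $\delta$ and then $\eps$ tend to $0$ along sequences shows that $f_{\P,n}\to f^*$ almost everywhere on $\X^*$. Lemma~\ref{lem:emp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
(a) Let $\zeta$ be standard normal. For a variable $T$ independent of $\zeta$ with $\E e^{|T|}\le2e$, put
\[
c_T(t):=\E\psi(T+\zeta-t),\qquad\chi_T(u):=\min_{m\in\R}\big[c_T(m+\tfrac u2)+c_T(m-\tfrac u2)\big]-2\min c_T.
\]
The function $c_0$ is smooth and coercive, its derivatives grow at most polynomially, and $c_0''>0$ because $\psi$ is convex and not affine. Moreover, $c_T(t)=\E c_0(t-T)$, and $|T|\le3$ with probability at least $\frac12$. Hence, uniformly in $T$, the function $c_T$ is coercive, it is locally bounded together with its first three derivatives, and $c_T''$ is locally bounded away from zero. The minimizing $m=m(u)$ is therefore locally bounded, uniformly in $T$. Implicit differentiation gives $|m'|\le\frac12$ and
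\[
1/\chi_T''(u)=1/c_T''(m+\tfrac u2)+1/c_T''(m-\tfrac u2).
\]
So for every $K$ there is a $B(K)$ such that all $\chi_T$ are admissible in Lemma~\ref{lem:menshov}.

For $K=1,2,\dots$, take the design of that lemma for $B=B(K)$ and $\eta=2^{-K-1}$, and repeat it $\lceil1/\sum_{i\in\mathcal J}\mu_i\rceil$ times. This defines a sequence of designs, indexed by $k$. Let $K_k$ and $\sigma_k$ be the values of $K$ and $\sum_{i\in\mathcal J}\mu_i$ at level $k$. Then $K_k\to\infty$ and $\sum_k\sigma_k=\infty$.

Let the random sites $\omega_k$ be independent of each other and of $\zeta$. Put $Z_k:=\pm y_i/2$ if $\omega_k=i^\pm$, and $Z_k:=0$ at auxiliary sites. The $Z_k$ are symmetric and bounded by $1$, and $\sum_k\E Z_k^2\le1$. Thus $T_k:=\sum_{l>k}Z_l$ converges almost surely, and
\[
\E e^{|T_k|}\le2\prod_{l>k}\E\cosh Z_l\le2\prod_{l>k}(1+\E Z_l^2)\le2e.
\]
Let $Y:=T_0+\zeta$. The function $F_k$ of Lemma~\ref{lem:glue} is
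\[
F_k(v)=\E\,c_{T_k}\big(v(\omega_1,\dots,\omega_k)-Z_1-\dots-Z_k\big),
\]
which is strictly convex and coercive. Its constrained minimization splits into one problem for each $(a_1,\dots,a_{k-1})$. The values at auxiliary sites and the averages over pairs are unconstrained. Eliminating them leaves the problem of Lemma~\ref{lem:menshov}, with $\chi=\chi_{T_k}$, for the differences within the pairs.

Hence, for each $i\in\mathcal J$, there is a $j$ such that $|v_{k,j}|\ge K_k/2$ at one of the points $(a_1,\dots,a_{k-1},i^\pm)$. Given $\omega_1,\dots,\omega_{k-1}$, the event
\[
\max_j|v_{k,j}(\omega_1,\dots,\omega_k)|\ge K_k/2
\]
therefore has probability at least $\sigma_k/4$. Since $\prod_{k\ge k_0}(1-\sigma_k/4)=0$ for every $k_0$, it almost surely occurs for infinitely many $k$.

Let $\P$ be the distribution of $(\iota(\omega),Y)$ from Lemma~\ref{lem:glue}. That lemma gives the asserted divergence. As $\iota$ is a homeomorphism onto its range, $T_0$ is a measurable function of $X$. Finally, $\P^X(\X^*)=1$ because $c_0$ is strictly convex and coercive.

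(b) At level $k$, let $M:=2^{k+2}$ and $I:=M+1$, and take any distinct nodes. Let $w_I:=1$ and $w_l:=q_l(t_I)$ for $l\le M$, where $q_l$ are the Lagrange polynomials for $t_1,\dots,t_M$. Then
\[
U_j=\big\{u\in\R^I:\ u_I=u_1+\dots+u_j,\ \ u_l=0\text{ for }j<l\le M\big\}.
\]
Choose $\mu_I,\mu_1,\dots,\mu_M$ proportional to $2M,2M-1,\dots,M$. The site $I^-$ then has probability at most $1/M$, and $1^-,\dots,M^-$ together have probability at least $\frac1{12}$.

Let $Z_k:=-1$ if $\omega_k=I^-$ and $Z_k:=1$ otherwise. Put $Y:=\zeta\prod_kZ_k$, where $\zeta$ is an independent sign that equals $1$ with probability $\frac35$. Given $\omega_1,\dots,\omega_k$, we have $Y=\theta:=Z_1\cdots Z_k$ with a probability $\eta_k\in(\frac12,\frac35]$. Put $\kappa:=2\eta_k-1$, so that $\kappa<1-\eta_k<\eta_k$. The conditional excess hinge risk of a value $t$ is then at least $\kappa|t-\theta|$, with equality exactly for $|t|\le1$. In particular, $F_k$ is coercive.

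Fix $a_1,\dots,a_{k-1}$, and assume by symmetry that $Z_1\cdots Z_{k-1}=1$. For $v\in\bar U_j$ with differences $u\in U_j$, the conditional excess risk is at least
\[
\frac\kappa4\Big(\mu_I|2-u_I|+\sum_{l\le j}\mu_l|u_l|\Big)\ge\frac{\kappa\mu_j}2.
\]
Since $\mu_j$ is strictly smaller than the other masses in this sum, equality throughout holds only if $v(j^-)=-1$ and $v=\theta$ at all other sites. This $v$ belongs to $\bar U_j$ and attains the bound. Thus $v_{k,j}$ is unique, and it equals $-Z_1\cdots Z_k$ whenever $\omega_k=j^-$.

Almost surely, $\omega_k\in\{1^-,\dots,M^-\}$ for infinitely many $k$, and $Z_k=1$ for all large $k$. For the distribution from Lemma~\ref{lem:glue}, we have $\P(Y=1\,|\,x)\in\{\frac25,\frac35\}$ and $f^*(\iota(\omega))=\prod_kZ_k$. The assertion follows from that lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
By Example~\ref{exa:cond}(i) and Theorem~\ref{thm:pos}, (iii) implies (i). Clearly, (i) implies (ii). If (iii) fails, then (ii) fails by Theorem~\ref{thm:neg}, because the subsequences there are non-random.
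\end{proof}

\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]\small
\item Agarwal, P.~K., Har-Peled, S., and Varadarajan, K.~R. (2004). Approximating extent measures of points. \emph{J. ACM}, 51:606--635.
\item Algoet, P. and Gy\"orfi, L. (1999). Strong universal pointwise consistency of some regression function estimates. \emph{J. Multivariate Anal.}, 71:125--144.
\item Ando, T. and Amemiya, I. (1965). Almost everywhere convergence of prediction sequence in $L_p$ ($1<p<\infty$). \emph{Z. Wahrsch. verw. Gebiete}, 4:113--120.
\item Chan, T.~M. (2006). Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Comput. Geom.}, 35:20--35.
\item Chung, K.~C. and Yao, T.~H. (1977). On lattices admitting unique Lagrange interpolations. \emph{SIAM J. Numer. Anal.}, 14:735--743.
\item Culiuc, A. and Treil, S. (2019). The Carleson embedding theorem with matrix weights. \emph{Int. Math. Res. Not.} arXiv:1508.01716.
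\item Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \emph{Ann. Statist.}, 9:1310--1319.
\item Driscoll, T.~A. and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.}, 43:413--422.
\item Dumpert, F. and Christmann, A. (2018). Universal consistency and robustness of localized support vector machines. \emph{Neurocomputing}, 315:96--106.
\item Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21(205):1--38.
\item Ganti, R. and Gray, A. (2013). Local support vector machines: Formulation and analysis. arXiv:1309.3699.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hable, R. (2013). Universal consistency of localized versions of regularized kernel methods. \emph{J. Mach. Learn. Res.}, 14:153--186.
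\item K\"ohler, H. (2024). Lp- and risk consistency of localized SVMs. \emph{Neurocomputing}, 598:128060. arXiv:2305.09385.
\item Meister, M. and Steinwart, I. (2016). Optimal learning rates for localized SVMs. \emph{J. Mach. Learn. Res.}, 17(194):1--44.
\item Menshov, D. (1923). Sur les s\'eries de fonctions orthogonales. \emph{Fund. Math.}, 4:82--105.
\item Rahm, R., Sawyer, E.~T., and Wick, B.~D. (2021). Weighted Alpert wavelets. \emph{J. Fourier Anal. Appl.}, 27. arXiv:1808.01223.
\item Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\end{description}

\end{document}
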